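# Oracle-Free and Rate-Optimal Data Augmentation for Portfolio Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which noise should be injected into financial data when a flexible model is trained to maximize mean-variance utility. Ziyin, Minami and Imajo showed that a multiplicative noise is better than additive noise and than no noise. Their result is in-sample, concerns one asset following a geometric Brownian motion, and tunes the noise with the true drift and volatility. We prove that their noise is optimal among all centered noises in their setting, although it earns only about half of the attainable utility when the signal is weak. We then pass this limit with a *residual noise* that uses no true parameter. After training on $T$ observations, an unrestricted dynamic portfolio comes within $O(1/T)$ of the best possible utility, both in sample and out of sample. The same noise is asymptotically optimal in every stationary ergodic market with finite variance, for any number of assets. It attains the minimax rate when the conditional moments are Hölder continuous.

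## 1 Introduction

A price history contains one return per date. A flexible model trained on it sees no risk unless risk is added, so the choice of data augmentation determines which portfolio is learned. Ziyin, Minami and Imajo (2022), henceforth ZMI, made this precise through utility theory. Their main theorem states that, under a geometric Brownian motion (GBM),

$$U_{\rm mult}>U_{\rm add}\qquad\text{and}\qquad U_{\rm mult}>U_{\rm no\text{-}aug}.$$

These are the utilities of optimally tuned multiplicative noise, optimally tuned additive noise, and no noise.

Several questions remain. The tuning needs the parameters that the investor is trying to learn, and the dynamic portfolio is evaluated only on the training dates. The multi-asset case is left open. Finally, $U_{\rm mult}$ does not approach the optimal utility $U^*$ as data accumulate: it equals $\Phi(s)U^*$, where $s$ is the one-period Sharpe ratio and $\Phi$ is the standard normal c.d.f.

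Our contributions are:

1. to find the exact optimum in the setting of ZMI, for any number of assets, and to quantify the gaps in their theorem (Propositions 1 and 2);
2. to give a data-driven noise whose utility is $U^*-O(1/T)$, and hence exceeds $U_{\rm mult}$ beyond an explicit sample size (Theorem 1, our main result);
3. to extend this optimality to general markets, with matching lower bounds on the rates (Theorems 2–4).

**Organization**: Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results, Section 5 gives the training procedure, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Related Works

**Augmentation for portfolio construction.** ZMI is the closest work, and we know of no later improvement of its main theorem. We use its training objective and its in-sample criterion. ZMI also obtain the optimal utility for a one-parameter constant portfolio, again with noise that depends on the true parameters. Aghapour et al. (2025) take a different route, training on a learned generative model and bounding the effect of its error.

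**Estimated and kernel portfolios.** The $1/T$ cost of estimating a constant Markowitz portfolio is classical (Kan and Zhou, 2007). Kernel rules for conditional decisions appear in Brandt (1999). Their asymptotic optimality is studied by Ottucsák and Vajda (2007) and Bertsimas and Kallus (2020). Srivastava et al. (2021) give error bounds for bounded losses and smooth densities. These rules solve a separate problem for each market state. We instead analyze any near-maximizer of the noisy training objective, which couples different states. We allow dependent, unbounded returns and inputs without a density.

**Noise injection.** Three of our ingredients are borrowed.

- Input noise acts as kernel smoothing (Koistinen and Holmström, 1991; Chapelle et al., 2000).
- Multiplying a residual by independent noise is the device of the wild bootstrap (Wu, 1986). Kannan et al. (2020) use residuals to generate scenarios for optimization.
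- The $\chi^2$ mutual information controls the fluctuations of a smoothed empirical measure (Goldfeld et al., 2020). Our Lemma 3(b) adapts their Lemma 1.

The nonparametric exponent below is the familiar one from regression (Stone, 1982), and our lower bounds use the standard methods of Le Cam and Assouad.

## 3 Background: Mean-Variance Utility

A *market* is a stationary sequence $(x_t,r_t)$ with $\mathbb E|r_t|^2<\infty$. Here $r_t\in\mathbb R^d$ is the vector of returns, and $x_t\in\mathbb R^q$ is the input available beforehand. We write $(x,r)$ for an independent copy of one pair, and set $\mu(x)=\mathbb E[r|x]$ and $C(x)={\rm Cov}(r|x)$.

Positions lie in a compact convex set $\mathcal P\ni0$, and $B=\max_{v\in\mathcal P}|v|$. For risk aversion $\lambda>0$, the utilities of a position $v$ and of a portfolio $f:\mathbb R^q\to\mathcal P$ are

$$u_x(v)=v\cdot\mu(x)-\frac\lambda2v^{\rm T}C(x)v,\qquad U(f)=\mathbb E\,u_x(f(x)).$$

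Let $f^*(x)$ maximize $u_x$ over $\mathcal P$, and put $U^*=U(f^*)$.

Suppose that a method trained on $(x_t,r_t)_{t\le T}$ returns a portfolio $\hat f$, with positions $\pi_t=\hat f(x_t)$. Its *in-sample counterfactual* and *out-of-sample* utilities are

$$U^{\rm in}=\mathbb E\,\frac1T\sum_{t=1}^Tu_{x_t}(\pi_t),\qquad U^{\rm out}=\mathbb E\,U(\hat f).$$

No method makes either of them larger than $U^*$.

**The GBM model.** Here $d=1$, $\mathcal P=[-1,1]$, and $S_{t+1}=(1+r_t)S_t$ with i.i.d. $r_t\sim\mathcal N(\mu,\sigma^2)$. The input is $x_t=(r_{t-L},\dots,r_{t-1})$. As in the calculations of ZMI, the drift is positive and the position limit does not bind: $0<\mu\le\lambda\sigma^2$. With $s=\mu/\sigma$,

$$f^*\equiv\pi^*=\frac{\mu}{\lambda\sigma^2},\qquad U^*=\frac{s^2}{2\lambda}.$$

The three in-sample utilities of ZMI are

$$U_{\rm no\text{-}aug}=(2\Phi(s)-1)\mu-\frac{\lambda\sigma^2}2,\qquad U_{\rm add}=\frac{U^*}T\,\mathbb E\frac{(\sum_ta_t)_+^2}{\sum_ta_t^2},\qquad U_{\rm mult}=\Phi(s)U^*,$$

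where $a_t=r_tS_t^2$. The middle expression is the utility of the unclipped positions $\pi_t=ca_t$, with the best $c\ge0$ for each training set. (ZMI print $r_tS_t$ in the ratio, while their derivation gives $r_tS_t^2$. Proposition 2 holds for both.)

## 4 Optimal Noise for the Training Objective

An augmentation replaces $(x_t,r_t)$ by a random pair $(z_t,\tilde r_t)$. The model $\pi$ is trained to maximize

$$J(\pi)=\frac1T\sum_{t=1}^T\Big\{\mathbb E_t[\pi(z_t)\cdot\tilde r_t]-\frac\lambda2{\rm Var}_t[\pi(z_t)\cdot\tilde r_t]\Big\},\tag{1}$$

where $\mathbb E_t$ and ${\rm Var}_t$ refer to the injected noise only.

### 4.1 Per-Date Noise

ZMI analyze (1) by treating the position at each date as a free variable. We call an augmentation *per-date* if it is used in this way and $\mathbb E_t\tilde r_t=r_t$. Then $\pi_t$ maximizes $v\cdot r_t-\frac\lambda2v^{\rm T}\Gamma_tv$, where $\Gamma_t$ is the noise covariance. Infinite noise means $\pi_t=0$.

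The noise may be non-Gaussian and correlated across dates. It may also depend on the whole training set and on the true law. Write $y_-=\max(-y,0)$.

**Proposition 1** (Ceiling for per-date noise.) *Suppose that $C(x)$ is invertible and $C(x)^{-1}\mu(x)/\lambda\in\mathcal P$, and that $r\ne0$, almost surely. Every per-date augmentation satisfies*

$$U^{\rm in}\le U_{\rm ceil}:=U^*-\frac\lambda2\,\mathbb E\frac{(f^*(x)\cdot r)_-^2}{r^{\rm T}C(x)^{-1}r}.$$

*If $\mathcal P$ almost surely contains the ellipsoid $\{v:v^{\rm T}C(x)v\le f^*(x)^{\rm T}C(x)f^*(x)\}$, then $U_{\rm ceil}$ is the supremum over per-date augmentations. Under GBM, $U_{\rm ceil}=U_{\rm mult}$.*

**Proposition 2** (Size of the gaps.) *Under GBM with $T\ge2$, both $U_{\rm add}$ and $U_{\rm no\text{-}aug}$ are strictly below $U_{\rm mult}$. Moreover, for a constant $c_{\mu,\sigma}$,*

$$U_{\rm no\text{-}aug}\le(2\Phi(s)-1)^2U^*,\qquad U_{\rm add}\le c_{\mu,\sigma}\frac{(\log T)^2}T\,U^*.$$

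These propositions contain the main theorem of ZMI and show that no other per-date noise can improve on $U_{\rm mult}$. For $s=0.125$, the value in their simulation, the ceiling is about $55\%$ of $U^*$. The obstruction is that a per-date position never bets against the realized return.

### 4.2 Residual Noise

To pass the ceiling, we let the noisy inputs of different dates overlap, and we choose the return noise to reproduce the local risk. Let $k(z|x)$ be the density of $\mathcal N(x,h^2I_q)$.

**Definition 1.** The *residual noise* of width $h>0$ is

$$z_t=x_t+h\xi_t,\qquad\tilde r_t=r_t+\big(r_t-\hat m(z_t)\big)\epsilon_t,\qquad\hat m(z)=\frac{\sum_ik(z|x_i)r_i}{\sum_ik(z|x_i)},\tag{2}$$

with independent $\xi_t\sim\mathcal N(0,I_q)$ and scalar $\epsilon_t\sim\mathcal N(0,1)$.

A *trained model* is any $\hat\pi:\mathbb R^q\to\mathcal P$, jointly measurable in the data and the input, such that

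$$J(\hat\pi)\ge\sup_\pi J(\pi)-\frac1{\lambda T}.$$

The supremum is over all measurable $\pi:\mathbb R^q\to\mathcal P$. The traded portfolio is $\hat f(x)=\mathbb E_\xi\,\hat\pi(x+h\xi)$.

This noise is centered and is computed from the data alone. The model has no capacity constraint. Below, $U_{\rm res}$ denotes either $U^{\rm in}$ or $U^{\rm out}$ for this method. We can now state the main theorem.

**Theorem 1.** *Under GBM, fix any $h>0$. Put $\bar\sigma=(\mathbb Er_t^4)^{1/4}$ and*

$$K=9(L+1)\Big(1+\frac{\sigma^2}{h^2}\Big)^L\,\frac{\bar\sigma^2}{\sigma^2}\,(1+11\lambda\bar\sigma)^2.$$

*For every $T$ and every trained model, both in sample and out of sample,*

$$U_{\rm res}\ge U^*-\frac K{\lambda T}.$$

*In particular, if $T>2K/(s^2\Phi(-s))$, then*

$$U_{\rm res}>U_{\rm mult}>\max\{U_{\rm add},U_{\rm no\text{-}aug}\},$$

*and residual noise is strictly better than every per-date augmentation, including those that know $\mu$ and $\sigma$.*

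**Remark.** The constant loss $\Phi(-s)U^*$ of multiplicative noise is replaced by a loss of order $1/T$. The limiting ratio $U_{\rm res}/U_{\rm mult}$ is $1/\Phi(s)$, which tends to $2$ as $s\to0$. The proof compares $\hat\pi$ only with a constant function. It therefore also covers training over any network class that contains the constants.

### 4.3 General Markets

The next result needs no Gaussian, smoothness, mixing or nondegeneracy assumption. It covers, for example, stationary ergodic GARCH and Heston models with finite variance.

**Theorem 2.** *In every ergodic market, with any number of assets,*

$$\lim_{h\to0}\ \limsup_{T\to\infty}\ (U^*-U_{\rm res})=0.$$

Thus no method using the same inputs is asymptotically better. In the setting of Proposition 1, the advantage over all per-date noises is strict whenever the optimal portfolio loses money with positive probability.

Input noise alone does not give this conclusion. The return noise must have the right conditional variance.

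**Proposition 3** (Utility of other return noises.) *Consider an ergodic market with $d=1$ and $\mathcal P=[-1,1]$. In (2), use instead $\tilde r_t=r_t+\gamma(x_t,r_t)\epsilon_t$, where $\mathbb E\gamma^2<\infty$ and $w(x):=\mathbb E[\gamma^2|x]>0$. Let $f_w$ be $\mu/(\lambda w)$ clipped to $[-1,1]$. Then*

$$\lim_{h\to0}\limsup_{T\to\infty}|U^{\rm out}-U(f_w)|=0.$$

*For every $n$, there is a market with $n$ volatility regimes and $U^*>0$ in which the choice $\gamma^2=c^2C(x)|r|$ gives $U(f_w)\le8U^*/n$ for all $c>0$.*

This choice of $\gamma$ is the return noise in the practical algorithm of ZMI, supplied with the true volatility. In the limit where residual noise earns all of $U^*$, that rule can earn an arbitrarily small fraction, however $c$ is tuned.

### 4.4 Finite-Sample Framework

For rates we use two assumptions.

- **(A1)** Almost surely, $C(x)\succeq\underline\sigma^2I$ with $\underline\sigma>0$, and $\mathbb E[|r|^4|x]\le\bar\sigma^4$.
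- **(A2)** For some $\tau\ge1$ and all square-integrable $g$, ${\rm Var}\sum_{t\le T}g(x_t,r_t)\le\tau T\,{\rm Var}\,g(x,r)$.

Let $z=x+h\xi$ have density $p$. Put $m(z)=\mathbb E[r|z]$ and $\Sigma(z)={\rm Cov}(r|z)$, and define

$$U_h=\mathbb E\max_{v\in\mathcal P}\Big\{v\cdot m(z)-\frac\lambda2v^{\rm T}\Sigma(z)v\Big\},\qquad N_h=\int\frac{\mathbb E\,k(z|x)^2}{p(z)}\,dz\ge1.$$

Here $U_h$ is the best utility of an investor who sees only $z$. The quantity $N_h-1$ is the $\chi^2$ mutual information between $x$ and $z$.

**Theorem 3.** *Assume (A1) and (A2). Put $\kappa=\bar\sigma^2/\underline\sigma^2$ and $Q=\kappa(1+11\lambda B\bar\sigma)^2$.*

*(a) For all $h$ and $T$, residual noise satisfies*

$$U^*-U^{\rm out}\le(1+2\kappa)(U^*-U_h)+\frac{4Q\tau N_h}{\lambda T}.$$

*(b) Suppose also that $x\in[-1,1]^q$. Suppose that, everywhere on this cube, $C\succeq\underline\sigma^2I$ and*

$$|\mu(x)-\mu(x')|+\|C(x)-C(x')\|\le H|x-x'|^\beta$$

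*for some $\beta\in(0,1]$. Then $h=T^{-1/(2\beta+q)}$ gives*

$$U^*-U^{\rm out}\le c\,T^{-2\beta/(2\beta+q)},$$

*where $c$ depends only on $\lambda,B,\underline\sigma,\bar\sigma,\tau,H,\beta,q$.*

### 4.5 Lower Bounds

The next theorem applies to every method that is not told the true law, whether or not it uses augmentation.

**Theorem 4.** *(a) Let $n=T+2L$. Consider two GBM models with the same $\sigma$ and with drifts $\mu_0,\mu_1\in[-\lambda\sigma^2,\lambda\sigma^2]$. For either criterion, $U^{\rm in}$ or $U^{\rm out}$, every method falls short of $U^*$ in one of the two models by at least*

$$\frac{(\mu_1-\mu_0)^2}{4\lambda\sigma^2}\,\Phi\Big(-\frac{\sqrt n\,|\mu_1-\mu_0|}{2\sigma}\Big).$$

*(b) Let $d=1$ and $\mathcal P=[-1,1]$, and let $x_t$ be the last $q=L$ returns. Fix $H>0$, $\beta\in(0,1]$, $\underline\sigma=\frac12$, $\bar\sigma=1$ and $\tau=2(L+1)3^{L+1}$. There is $c>0$ such that, for every $T$ and every method, some market satisfying the hypotheses of Theorem 3(b) has*

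$$U^*-U^{\rm out}\ge c\,T^{-2\beta/(2\beta+q)}.$$

**Remark.** Taking $|\mu_1-\mu_0|=2\sigma/\sqrt n$ in (a) gives a loss of at least $1/(7\lambda n)$. So the rate in Theorem 1 is optimal.

Taking drifts $\pm\mu$ with $s\sqrt n\le2/3$ gives a utility below $U^*/2<\Phi(s)U^*$ for one of the two signs. Theorem 1 holds for negative drift by symmetry, with $s=|\mu|/\sigma$. Hence, as $\mu\to0$ with the other parameters fixed, a sample of order $s^{-2}$ is necessary and sufficient to beat the oracle-tuned multiplicative noise for both signs of the drift.

## 5 Algorithms

The return noise can be integrated out, which turns it into a regularizer. At each training step, draw a date $t$ and two independent noisy copies $z,z'$ of $x_t$. Then take a gradient step on

$$\pi(z)\cdot r_t-\frac\lambda2\Big(\pi(z)\cdot\big(r_t-\hat m(z)\big)\Big)^2-\frac\lambda4\Big(r_t\cdot\big(\pi(z)-\pi(z')\big)\Big)^2.$$

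By Lemma 1 below, this is an unbiased estimate of $J(\pi)$. When trading, average the model over noisy copies of the current input.

The only noise parameter is $h$. No covariance matrix has to be formed or inverted, because the scalar $\epsilon_t$ is shared by all assets and so carries their correlations into the noise.

## 6 Outlook

We have shown that input noise lets a flexible model share information between dates, and that residual noise makes it charge the correct amount for risk. Together they reach the optimal utility without knowledge of the market.

The results have limits. They concern near-maximizers of the objective and say nothing about whether gradient descent finds one. We report no experiments, and we ignore transaction costs. The constants are not optimized, and the sample size in Theorem 1 is large for realistic parameters. Theorem 2 gives no market-independent schedule for $h$; the impossibility results for regression from ergodic data (Nobel, 1999) suggest that none exists. A data-driven choice of $h$ under (A2), and rates for $\beta>1$, are natural next problems.

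## Appendix A: Additional Theory and Proofs

For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. We use the following consequence of first-order optimality. If $v^*$ maximizes $g(v)=v\cdot b-\frac\lambda2v^{\rm T}Mv$ over $\mathcal P$, with $M\succeq0$, then

$$g(v^*)-g(v)\ge\frac\lambda2(v-v^*)^{\rm T}M(v-v^*)\qquad(v\in\mathcal P).\tag{3}$$

If $v^*$ is an unconstrained maximizer, (3) is an equality for all $v\in\mathbb R^d$.

### A.1 Proof of Proposition 1

Comparing $\pi_t$ with the position $0$ gives $\pi_t\cdot r_t\ge0$. Write $C=C(x_t)$, $f^*=f^*(x_t)$ and $|v|_C^2=v^{\rm T}Cv$. By the equality case of (3),

$$u_{x_t}(f^*)-u_{x_t}(\pi_t)=\frac\lambda2|\pi_t-f^*|_C^2.$$

The squared $C$-distance from $f^*$ to the half-space $\{v:v\cdot r_t\ge0\}$ is $(f^*\cdot r_t)_-^2/(r_t^{\rm T}C^{-1}r_t)$. Taking expectations proves the bound, even when the positions are not clipped to $\mathcal P$.

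For sharpness, take any $v\in\mathcal P$ with $v\cdot r_t>0$. The matrix

$$\Gamma_t=\frac{r_tr_t^{\rm T}}{\lambda\,v\cdot r_t}+I-\frac{vv^{\rm T}}{|v|^2}$$

is positive definite and satisfies $\lambda\Gamma_tv=r_t$. Noise with this covariance therefore gives $\pi_t=v$.

Let $v_0$ be the $C$-projection of $f^*$ onto the half-space. Since $|v_0|_C\le|f^*|_C$, it lies in the ellipsoid. If $f^*\neq0$, the ellipsoid also contains a positive multiple $v_1$ of $r_t$. Choose $v=(1-\delta)v_0+\delta v_1$ and let $\delta\downarrow0$. If $f^*=0$, use infinite noise. Dominated convergence shows that $U_{\rm ceil}$ is the supremum.

Under GBM, the subtracted term is $\frac\lambda2(\pi^*)^2\sigma^2\,\mathbb P(r<0)=\Phi(-s)U^*$. $\square$

### A.2 Proof of Proposition 2

*Strictness.* By Section A.1, a per-date method attains $U_{\rm mult}$ only if $\pi_t=\pi^*\mathbf 1\{r_t>0\}$ almost surely for all $t$. The no-augmentation position ${\rm sgn}(r_t)$ violates this. So do the positions $ca_t$ on the event $\{r_1>0>r_2\}$.

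*No augmentation.* With $y=2\Phi(s)-1$, the inequality $y\mu-\lambda\sigma^2/2\le y^2U^*$ is equivalent to $(y\mu-\lambda\sigma^2)^2\ge0$.

*Additive noise.* Let $a_t=r_tS_t^b$ with $b\in\{1,2\}$. It suffices to prove $\mathbb E\Lambda=O((\log T)^2)$, where

$$\Lambda=\frac{(\sum_t|a_t|)^2}{\sum_ta_t^2}\le T.$$

Let $I=\{t:|a_t|\ge\max_i|a_i|/T\}$. The terms outside $I$ sum to at most $\max_i|a_i|$. By Cauchy–Schwarz, $\Lambda\le(\sqrt{|I|}+1)^2\le4|I|$.

With probability $1-O(1/T)$, we have $T^{-2}\le|r_t|\le T$ for all $t\le T$. The complementary event contributes $O(1)$ to $\mathbb E\Lambda$. On the good event, every $t\in I$ satisfies

$$\log|S_t|\ge\max_{i\le T}\log|S_i|-j,\qquad j=4\log T.$$

Let $W$ be the random walk from $0$ with increments distributed as $\log|1+r|$. The increments before and after $t$ are independent, so the last event has probability

$$p_t=\mathbb P\Big(\min_{i\le t-1}W_i\ge-j\Big)\,\mathbb P\Big(\max_{i\le T-t}W_i\le j\Big).$$

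Note that $\mathbb Ee^{\theta W_1}<\infty$ for $|\theta|<1$. There are three cases.

- If $\mathbb EW_1>0$, choose $\theta>0$ with $\varrho=\mathbb Ee^{-\theta W_1}<1$. Then $p_t\le\min(1,e^{\theta j}\varrho^{T-t})$, so $\sum_tp_t=O(1+j)$.
- If $\mathbb EW_1<0$, the same argument applies to the first factor.
- If $\mathbb EW_1=0$, we use the estimate of Kozlov (1976). For a centered walk with finite positive variance, there is $c$ such that $\mathbb P(\min_{i\le n}W_i\ge-j)\le c(1+j)/\sqrt{n+1}$ for all $n,j\ge0$. Applying it to $W$ and $-W$ gives
$$\sum_tp_t\le c'(1+j)^2\sum_t\frac1{\sqrt{t(T-t+1)}}=O((1+j)^2).$$

In all cases, $\mathbb E\Lambda\le O(1)+4\sum_tp_t=O((\log T)^2)$. $\square$

### A.3 Lemmas for Residual Noise

For a function $\psi(z,x,r)$, write

$$\langle\psi\rangle(z)=\frac1T\sum_tk(z|x_t)\,\psi(z,x_t,r_t),\qquad Y_\psi=\langle\psi\rangle-\mathbb E\langle\psi\rangle.$$

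Then $\mathbb E\langle\psi\rangle(z)=p(z)\,\mathbb E[\psi|z]$. Put

$$\hat p=\langle1\rangle,\qquad\hat A=\langle(r-\hat m)(r-\hat m)^{\rm T}\rangle,\qquad A=p\Sigma.$$

For a model $\pi$, define

$$\hat F(\pi)=\int\Big(\pi\cdot\langle r\rangle-\frac\lambda2\pi^{\rm T}\hat A\pi\Big)dz,\qquad F(\pi)=\int\Big(\pi\cdot pm-\frac\lambda2\pi^{\rm T}A\pi\Big)dz,$$

$$\hat D(\pi)=\frac1T\sum_t{\rm Var}_t[\pi(z_t)\cdot r_t],\qquad V(\pi)=\mathbb E\,u_x(\pi(z)).$$

The first identity below is the analogue of the variance splitting in Appendix B of ZMI.

**Lemma 1.** *We have $J=\hat F-\frac\lambda2\hat D$. If $f(x)=\mathbb E_\xi\pi(x+h\xi)$, then*

$$U(f)\ge V(\pi)=F(\pi)+\frac\lambda2\mathbb E\big[\big(\pi(z)\cdot(\mu(x)-m(z))\big)^2\big]\ge F(\pi).\tag{4}$$

*Proof.* Given $z_t$, the gain $\pi(z_t)\cdot\tilde r_t$ has mean $\pi(z_t)\cdot r_t$ and variance $(\pi(z_t)\cdot(r_t-\hat m(z_t)))^2$. The law of total variance gives the formula for $J$.

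The first inequality in (4) is Jensen's inequality for the concave function $u_x$. Since $z$ and $r$ are independent given $x$,

$$m(z)=\mathbb E[\mu(x)|z],\qquad\Sigma(z)=\mathbb E[C(x)|z]+{\rm Cov}(\mu(x)|z).$$

This gives the equality in (4). $\square$

Since $\hat D\ge0$, every trained model satisfies, for every model $g$,

$$\hat F(\hat\pi)\ge\hat F(g)-\frac\lambda2\hat D(g)-\frac1{\lambda T}.\tag{5}$$

The matrix $\hat A$ involves the random denominator $\hat p$. The next lemma removes it without any lower bound on $\hat p$.

**Lemma 2.** *Let $e=r-m(z)$ and $\varsigma(z)=\sqrt{{\rm tr}\,\Sigma(z)}$. For every $z$,*

$$\|\hat A-A\|\le|Y_{ee^{\rm T}}|+|Y_{|e|^2-\varsigma^2}|+|Y_{\varsigma e}|.$$

*Proof.* Put $y=\hat m-m$. Then $\langle e\rangle=\hat py$ and

$$\hat A=\langle ee^{\rm T}\rangle-\hat p\,yy^{\rm T}.$$

Hence $\|\hat A-A\|\le|Y_{ee^{\rm T}}|+\hat p|y|^2$.

Both $\varsigma e$ and $|e|^2-\varsigma^2$ have mean zero given $z$. Thus $|Y_{\varsigma e}|=\varsigma\hat p|y|$ and $Y_{|e|^2-\varsigma^2}=\langle|e|^2\rangle-\hat p\varsigma^2$.

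If $|y|\le\varsigma$, then $\hat p|y|^2\le|Y_{\varsigma e}|$. If $|y|>\varsigma$, then ${\rm tr}\,\hat A\ge0$ gives

$$\hat p|y|^2\le\langle|e|^2\rangle=Y_{|e|^2-\varsigma^2}+\hat p\varsigma^2\le|Y_{|e|^2-\varsigma^2}|+|Y_{\varsigma e}|.\qquad\square$$

**Lemma 3.** *(a) If the market is ergodic and $\mathbb E|\psi(z,x,r)|<\infty$, then $\mathbb E\int|Y_\psi|\,dz\to0$ as $T\to\infty$ with $h$ fixed.*

*(b) Assume (A2), and suppose that $\mathbb E[|\psi(z,x,r)|^2|x]\le a^2$ for every fixed $z$. Then*

$$\mathbb E\int\frac{|Y_\psi|^2}p\,dz\le a^2\varepsilon^2,\qquad\varepsilon^2:=\frac{\tau N_h}T.$$

*Proof.* (a) For almost every $z$, the $L^1$ ergodic theorem gives $\mathbb E|Y_\psi(z)|\to0$. Also $\mathbb E|Y_\psi(z)|\le2p(z)\mathbb E[|\psi|\,|\,z]$, which is integrable in $z$. Dominated convergence applies.

(b) Apply (A2) to each coordinate of $k(z|x)\psi(z,x,r)$. This gives $\mathbb E|Y_\psi(z)|^2\le\tau a^2\,\mathbb Ek(z|x)^2/T$. Divide by $p(z)$ and integrate. $\square$

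### A.4 Proof of Theorem 3

*Part (a).* We may assume $N_h<\infty$. Let $\pi_h(z)$ be the maximizer in the definition of $U_h$, so that $F(\pi_h)=U_h$. Put

$$\Delta=\hat\pi-\pi_h,\qquad R=U_h-F(\hat\pi).$$

Since $\Sigma(z)\succeq\underline\sigma^2I$, inequality (3) gives

$$R\ge\frac{\lambda\underline\sigma^2}2\int p|\Delta|^2dz.\tag{6}$$

By (5) with $g=\pi_h$,

$$R\le\int\Delta\cdot\Big(Y_r-\frac\lambda2(\hat A-A)(\hat\pi+\pi_h)\Big)dz+\frac\lambda2\hat D(\pi_h)+\frac1{\lambda T}.$$

Let $Z^2=\int(|Y_r|+\lambda B\|\hat A-A\|)^2/p\,dz$. By Cauchy–Schwarz and (6), the integral above is at most

$$Z\sqrt{\frac{2R}{\lambda\underline\sigma^2}}\le\frac R2+\frac{Z^2}{\lambda\underline\sigma^2}.$$

Therefore

$$R\le\frac{2Z^2}{\lambda\underline\sigma^2}+\lambda\hat D(\pi_h)+\frac2{\lambda T}.\tag{7}$$

We first bound $Z$. By (A1), $|m|\le\bar\sigma$ and $\varsigma\le\bar\sigma$, and $\mathbb E[|e|^4|x]\le(2\bar\sigma)^4$ for fixed $z$. So Lemma 3(b) applies to

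$$\psi=r,\quad ee^{\rm T},\quad|e|^2-\varsigma^2,\quad\varsigma e$$

with $a=\bar\sigma,\ 4\bar\sigma^2,\ 5\bar\sigma^2,\ 2\bar\sigma^2$, respectively. Lemma 2 and Minkowski's inequality give

$$\mathbb EZ^2\le(\bar\sigma+11\lambda B\bar\sigma^2)^2\varepsilon^2=\underline\sigma^2Q\varepsilon^2.$$

We next bound $\hat D(\pi_h)$. A variance is at most the second moment about any point, so

$$\mathbb E\hat D(\pi_h)\le\mathbb E\big[\big(r\cdot(\pi_h(z)-f^*(x))\big)^2\big]\le\bar\sigma^2\,\mathbb E|\pi_h(z)-f^*(x)|^2.$$

By (3) and then (4), the right side is at most

$$\frac{2\kappa}\lambda\big(U^*-V(\pi_h)\big)\le\frac{2\kappa}\lambda(U^*-U_h).$$

Insert both bounds in (7) and use $1/T\le Q\varepsilon^2$:

$$\mathbb ER\le2\kappa(U^*-U_h)+\frac{4Q\varepsilon^2}\lambda.\tag{8}$$

Finally, (4) gives $U^*-U^{\rm out}\le U^*-U_h+\mathbb ER$.

*Part (b).* For $x,x'$ in the cube, put $v=f^*(x)$, $v'=f^*(x')$ and $\delta=u_x(v)-u_x(v')$. Since $u_{x'}(v')\ge u_{x'}(v)$,

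$$\delta\le(u_x-u_{x'})(v)-(u_x-u_{x'})(v')\le H(1+\lambda B)|x-x'|^\beta|v-v'|.$$

By (3), $\delta\ge\lambda\underline\sigma^2|v-v'|^2/2$. Together these give

$$\delta\le\frac{2H^2(1+\lambda B)^2}{\lambda\underline\sigma^2}|x-x'|^{2\beta}.$$

Let $\Pi$ be the projection onto the cube, and take $\pi(z)=f^*(\Pi z)$. We have $\mathbb E|x-\Pi z|^{2\beta}\le(qh^2)^\beta$. Since $m(z)=\mathbb E[\mu(x)|z]$, we also have $\mathbb E|\mu(x)-m(z)|^2\le\mathbb E|\mu(x)-\mu(\Pi z)|^2$. The equality in (4) then yields

$$U^*-U_h\le U^*-F(\pi)\le H^2\Big(\frac{2(1+\lambda B)^2}{\lambda\underline\sigma^2}+\frac{\lambda B^2}2\Big)(qh^2)^\beta.$$

Moreover,

$$N_h\le\int\sup_{x\in[-1,1]^q}k(z|x)\,dz=\Big(1+\frac2{h\sqrt{2\pi}}\Big)^q.$$

Substituting these bounds and $h=T^{-1/(2\beta+q)}$ in part (a) proves the claim. $\square$

### A.5 Proof of Theorem 1

Under GBM, $x$ and $r$ are independent. Hence $\pi_h\equiv\pi^*$, $U_h=U^*$ and $\hat D(\pi_h)=0$. Assumption (A1) holds with $\underline\sigma=\sigma$, and $B=1$.

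The pairs $(x_t,r_t)$ within one residue class of $t$ modulo $L+1$ are independent. Cauchy–Schwarz over the classes gives (A2) with $\tau=L+1$.

To compute $N_h$, write $\varphi_a$ for the density of $\mathcal N(0,a)$. Each input coordinate contributes the factor

$$\frac1{2\sqrt\pi\,h}\int\frac{\varphi_{\sigma^2+h^2/2}(y)}{\varphi_{\sigma^2+h^2}(y)}\,dy=1+\frac{\sigma^2}{h^2}.$$

Thus $N_h=(1+\sigma^2/h^2)^L$ and $K/T=9Q\varepsilon^2$. By (4) and (8),

$$U^*-U^{\rm out}\le\mathbb ER\le\frac{4Q\varepsilon^2}\lambda\le\frac K{\lambda T}.$$

For the in-sample utility, Jensen's inequality gives

$$U^*-U^{\rm in}=\frac{\lambda\sigma^2}2\,\mathbb E\,\frac1T\sum_t(\hat f(x_t)-\pi^*)^2\le\frac{\lambda\sigma^2}2\,\mathbb E\int\hat p\Delta^2dz.$$

Since $|\Delta|\le2$ and $\hat p=p+Y_1$,

$$\hat p\Delta^2\le p\Delta^2+2|Y_1||\Delta|\le2p\Delta^2+\frac{Y_1^2}p.$$

Now use (6), Lemma 3(b) with $\psi=1$, and $\lambda^2\sigma^2\le Q$:

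$$U^*-U^{\rm in}\le2\,\mathbb ER+\frac{\lambda\sigma^2}2\varepsilon^2\le\frac{9Q\varepsilon^2}\lambda=\frac K{\lambda T}.$$

Finally, $U^*-U_{\rm mult}=s^2\Phi(-s)/(2\lambda)$, which exceeds $K/(\lambda T)$ under the stated condition on $T$. That condition forces $T\ge2$, because $s^2\Phi(-s)\le\frac12$. Propositions 1 and 2 give the remaining comparisons. $\square$

### A.6 Proof of Theorem 2

*Step 1: $T\to\infty$ with $h$ fixed.* We have

$$\sup_\pi|\hat F(\pi)-F(\pi)|\le B\int|Y_r|\,dz+\frac{\lambda B^2}2\int\|\hat A-A\|\,dz.$$

The three functions $\psi$ in Lemma 2 are integrable, since $\mathbb E\varsigma^2=\mathbb E|e|^2\le\mathbb E|r|^2$. By Lemmas 2 and 3(a), the right side tends to $0$ in mean. So (4) and (5) give, for every fixed model $g$,

$$\liminf_{T\to\infty}\mathbb EV(\hat\pi)\ge F(g)-\frac\lambda2\mathbb E\big[|r|^2|g(z)-g(x)|^2\big].\tag{9}$$

By (4), $U^{\rm out}\ge\mathbb EV(\hat\pi)$. In sample, Jensen's inequality gives

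$$\frac1T\sum_tu_{x_t}(\hat f(x_t))\ge\frac1T\sum_t\int k(z|x_t)u_{x_t}(\hat\pi(z))\,dz\ge V(\hat\pi)-B\int|Y_{\mu(x)}|\,dz-\frac{\lambda B^2}2\int|Y_{C(x)}|\,dz.$$

The last two terms vanish in mean by Lemma 3(a). Thus the right side of (9) is a lower bound for $\liminf_TU_{\rm res}$ under both criteria.

*Step 2: $h\to0$.* Let $g:\mathbb R^q\to\mathcal P$ be continuous. By dominated convergence, the last term of (9) tends to $0$ and $V(g)\to U(g)$. For any bounded continuous $\phi$, (4) gives

$$0\le V(g)-F(g)\le\frac{\lambda B^2}2\mathbb E|\mu(x)-\phi(z)|^2\ \longrightarrow\ \frac{\lambda B^2}2\mathbb E|\mu(x)-\phi(x)|^2.$$

Such functions are dense in $L^2$ of the law of $x$, so $F(g)\to U(g)$. Hence

$$\liminf_{h\to0}\liminf_{T\to\infty}U_{\rm res}\ge U(g).$$

*Step 3.* Approximate $f^*$ in $L^2$ by continuous functions, and project their values onto $\mathcal P$. The resulting functions $g$ converge to $f^*$ in probability. Since $|u_x(v)|\le B|\mu(x)|+\frac\lambda2B^2\,{\rm tr}\,C(x)$, which is integrable, $U(g)\to U^*$. Together with $U_{\rm res}\le U^*$, this proves the theorem. $\square$

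### A.7 Proof of Proposition 3

Let $U^w$ be the utility with $C$ replaced by $w$. Its maximizer is $f_w$.

For the new noise, the formula $J=\hat F-\frac\lambda2\hat D$ holds with $\hat A=\langle\gamma^2\rangle$. Take $A=\mathbb E\hat A$. Then $\hat A-A=Y_{\gamma^2}$, and

$$F(\pi)=\mathbb E\Big[\pi(z)\mu(x)-\frac\lambda2w(x)\pi(z)^2\Big].$$

Jensen's inequality gives $U^w(\hat f)\ge F(\hat\pi)$. Lemma 3(a) applies directly to $Y_{\gamma^2}$, and $F(g)\to U^w(g)$ as $h\to0$ for continuous $g$. The three steps of Section A.6 therefore give $\mathbb EU^w(\hat f)\to U^w(f_w)$ in the iterated limit. By (3),

$$\mathbb E\big[w(x)(\hat f(x)-f_w(x))^2\big]\to0$$

in the same sense.

The function $u_x$ is Lipschitz on $[-1,1]$ with the integrable constant $G=|\mu|+\lambda C$. For every $M>0$,

$$|U^{\rm out}-U(f_w)|\le M\sqrt{\mathbb E[w(\hat f-f_w)^2]}+2\,\mathbb E\big[G\,\mathbf 1\{G>M\sqrt w\}\big].$$

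Take the iterated limit and then let $M\to\infty$. This proves the first claim.

For the example, let the pairs be i.i.d., with $x$ uniform on $\{1,\dots,n\}$. Given $x=j$, let

$$r\sim\mathcal N(s\sigma_j,\sigma_j^2),\qquad\sigma_j=2^{-j},\qquad s=\lambda2^{-n-1}.$$

Then $0<f^*(j)\le\frac12$, $U^*=s^2/(2\lambda)$, and $u_j(yf^*(j))=(2y-y^2)U^*$.

For $\gamma^2=c^2C(x)|r|$, the variance $w(j)$ is proportional to $\sigma_j^3$. So the unclipped position is $y_jf^*(j)$, with $y_j=2^jy_0$ for some $y_0>0$.

If $y_j\ge2$, the position is at least $2f^*(j)$ even after clipping, and its utility is nonpositive. If $y_j<2$, there is no clipping, and the utility is at most $2y_jU^*$. The values $y_j<2$ sum to less than $4$. Hence $U(f_w)\le8U^*/n$. $\square$

### A.8 Proof of Theorem 4

*Part (a).* Each position $v$ is a possibly randomized function of at most $n$ independent returns, counting the test input. Its loss in model $i$ is $\frac{\lambda\sigma^2}2(v-\frac{\mu_i}{\lambda\sigma^2})^2$. For every $v$, the two losses sum to at least $(\mu_1-\mu_0)^2/(4\lambda\sigma^2)$. The two Gaussian data laws satisfy

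$$\int\min(dP_0,dP_1)=2\Phi\Big(-\frac{\sqrt n\,|\mu_1-\mu_0|}{2\sigma}\Big).$$

The sum of the two expected losses is at least the product of these quantities, and the larger loss is at least half of the sum. For $U^{\rm in}$, average over $t$ before this last step.

*Part (b): the markets.* Split $[-1,1]^L$ into $M^L$ equal cubes $I_j$, where $M=\lceil T^{1/(2\beta+L)}\rceil$. Put

$$a=\min\Big(\frac16,\frac H3,\frac\lambda4\Big),\qquad\phi_j(x)=a\,{\rm dist}(x,\mathbb R^L\setminus I_j)^\beta,\qquad\mu_\omega=\sum_j\omega_j\phi_j,$$

for signs $\omega_j=\pm1$. Given the past, let $r_t$ have density $(1+3\mu_\omega(x_t)r)/2$ on $[-1,1]$.

This density lies in $[\frac14,\frac34]$. Its mean is $\mu_\omega(x_t)$, and its variance is $C=\frac13-\mu_\omega^2\ge\frac14$. So (A1) holds. We also have

$$|\mu_\omega(x)-\mu_\omega(x')|\le2a|x-x'|^\beta,\qquad|C(x)-C(x')|\le\tfrac13|\mu_\omega(x)-\mu_\omega(x')|,$$

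so the Hölder condition holds.

The Markov chain $(x_t,r_t)$ satisfies Doeblin's condition and thus has a stationary law $\nu$, from which we start it. Any $i$ consecutive returns have joint density between $4^{-i}$ and $(3/4)^i$, with or without conditioning on the past.

With $\alpha=3^{-(L+1)}$, the transition kernel $\mathsf P$ therefore satisfies $\mathsf P^{L+1}=\alpha\nu+(1-\alpha)\mathsf Q$, for a Markov kernel $\mathsf Q$ that preserves $\nu$. Both kernels are contractions on $L^2(\nu)$. Hence correlations at lag $i$ are at most $(1-\alpha)^{\lfloor i/(L+1)\rfloor}$. Summing over lags gives (A2) with $\tau=2(L+1)/\alpha$.

*Part (b): the bound.* The optimal portfolio is $f^*_\omega=\mu_\omega/(\lambda C)$, which lies in $[-1,1]$. Therefore

$$U^*-U(\hat f)=\frac\lambda2\mathbb E_x\big[C(x)(\hat f(x)-f^*_\omega(x))^2\big]\ge\frac\lambda8\,4^{-L}\sum_j\int_{I_j}(\hat f-f_\omega^*)^2dx.\tag{10}$$

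Let $\omega$ and $\omega'$ differ only in coordinate $j$. On $I_j$ we have $f^*_{\omega'}=-f^*_\omega$ and $|f_\omega^*|\ge3\phi_j/\lambda$. Thus

$$\int_{I_j}\big[(\hat f-f^*_\omega)^2+(\hat f-f^*_{\omega'})^2\big]dx\ge\frac{18}{\lambda^2}\int_{I_j}\phi_j^2\,dx=c_1M^{-2\beta-L},$$

with $c_1>0$ independent of $T$.

The two laws of $x_1$ have Kullback–Leibler divergence at most $L\log3$. The two conditional laws of $r_t$ have $\chi^2$ divergence, and hence Kullback–Leibler divergence, at most $24\phi_j(x_t)^2$. Since $\phi_j\le aM^{-\beta}$ and $\mathbb P(x_t\in I_j)\le(3/(2M))^L$, the chain rule gives

$${\rm KL}(P_\omega\|P_{\omega'})\le L\log3+24a^2(3/2)^L\,TM^{-2\beta-L}\le c_2,$$

with $c_2$ independent of $T$.

The Bretagnolle–Huber inequality states that $\int\min(dP,dP')\ge\frac12e^{-{\rm KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Average the expectation of (10) over all $\omega$, pairing $\omega$ with $\omega'$ in the $j$-th term. The average loss is at least

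$$\frac\lambda8\,4^{-L}\cdot M^L\cdot\frac12c_1M^{-2\beta-L}\cdot\frac12e^{-c_2}\ \ge\ c\,T^{-2\beta/(2\beta+L)}.$$

Some $\omega$ has at least the average loss. $\square$
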